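# Doubly robust generalized knockoffs: FDR control for partially linear models when both regressions are misspecified

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff filters control the false discovery rate (FDR) exactly when a model for the response or a model for the covariates is correct. In a partially linear model fitted by splines, typically neither is. We prove that the fixed-X filter with uniformly random generalized knockoffs is doubly robust. The result holds in finite samples for every antisymmetric statistic of the augmented Gram matrix, provided the number $N$ of residual degrees of freedom is at least twice the number of tested variables.

Suppose that $D_X$ and $D_Y$ bound, with high probability, the log-likelihood ratios of the true conditional laws against Gaussian linear working models. Then the excess FDR is of order at most $\{(1+D_X)(1+D_Y)/N\}^{1/2}$, up to logarithmic factors and the probability that these bounds fail. The misspecification may take any form, and the product is optimal up to logarithms. Either Gaussian approximation, but not both, can be replaced by a sub-Gaussian regression condition.

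For Gaussian partially linear models with a uniform univariate index and Hölder nuisance functions of total smoothness $\alpha$, the filter detects signals of size $n^{-\min\{1/2,\,2\alpha/(1+2\alpha)\}}$ up to logarithms, when the dimension is at most a small multiple of $N$. This rate is optimal when the number of signals is fixed.

## 1 Introduction

The partially linear model (PLM)

$$Y=X\beta+g(U)+\varepsilon \tag{1.1}$$

combines interpretable coefficients with a flexible adjustment for an index variable. Here $Y\in\mathbb R^n$ is the response, $X\in\mathbb R^{n\times p}$ is the design, and $g(U)$ collects the values of an unknown function at the $n$ index values. We wish to select the nonzero coefficients while controlling the FDR.

Two forms of the knockoff filter do this exactly, under different assumptions. Fixed-X knockoffs (Barber and Candès, 2015) need a Gaussian linear model for the response. Model-X knockoffs (Candès et al., 2018) need the law of the covariates. Huang and Janson (2020) showed that a randomized fixed-X construction is also a valid model-X construction for Gaussian covariates with unknown parameters.

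Su et al. (2023) sought to carry fixed-X knockoffs beyond Gaussian linear models. They project out a spline basis and build generalized knockoffs from the projected design. Their FDR argument treats the spline approximation as exact, and their high-dimensional extension assumes that screening misses no signal. This leaves open how much model error the filter can absorb.

The available answers are restrictive. Barber, Candès and Samworth (2020) cover all model-X statistics, but their bound approaches the nominal level only when a log-likelihood ratio of the *whole sample* tends to zero. Barber and Candès (2019) study omitted variables under Gaussian errors. Fan, Gao and Lv (2025) and Fan et al. (2025) obtain asymptotic robustness for particular statistics, and Reyero-Lobo et al. (2026) develop a related method based on fitted regressions. Maleki et al. (2026, Section 6.1) list double robustness of knockoffs among the open directions in high-dimensional statistics.

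For a single coefficient, it is well understood that the errors of the response and covariate regressions can enter through their product (Donald and Newey, 1994; Chernozhukov et al., 2018). Shah and Bühlmann (2023) show that the usual $t$-test is valid when either regression is linear, and Li and Liu (2023) give a product bound for a conditional randomization test. Knockoffs need more than a limit law for one statistic. They need the sign of each null statistic to be nearly fair given all the other statistics, including on events of probability $1/p$.

In this paper we prove a product bound of this strength. It has three main consequences.

1. **Arbitrary misspecification.** When $N\asymp n$, the two whole-sample divergences may both grow polynomially, provided their product stays below $n$ by logarithmic factors. If the covariate regressions are linear with sub-Gaussian errors, the response may follow *any* law within Kullback–Leibler divergence $o(n/\log^2n)$ of a Gaussian linear model.
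2. **Optimality.** The product cannot be improved beyond logarithms. In the Gaussian PLM, a suitable number of knots gives the optimal signal rate for a fixed number of signals, under a restriction on $p$.
3. **Screening.** In a two-stage procedure with one Gaussian regression, a product of prediction errors replaces the sure screening assumption.

The main tool is an inequality for the inner product of two independent directions (Lemma 1). Klartag and Regev (2011) proved a related sampling theorem for two distributions with bounded densities on the sphere. Our version allows one direction to be discrete, and it controls rare events multiplicatively. The proof develops the stochastic approach of Lehec (2017) to the spherical entropy inequality of Carlen, Lieb and Loss (2004).

Section 2 fixes the setting, and Section 3 gives the procedure and its FDR guarantees. Section 4 treats optimality in the PLM and the high-dimensional setting. Section 5 concludes. All proofs are in the Supplementary material.

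## 2 Preliminaries

We write $X_j$ for column $j$ of $X$, $X_{-j}$ for the remaining columns, and $\|\cdot\|$ for the Euclidean norm. Constants $c,C>0$ may change between occurrences. They are absolute unless a dependence is indicated. Throughout, $n\ge3$.

### 2.1 Review of generalized knockoffs

Let $U$ be arbitrary side information, and let $Z=Z(U)$ be a matrix with $n$ rows, such as a spline basis. Let $\Pi$ project onto the orthogonal complement of its columns, and put

$$N=\operatorname{rank}\Pi,\qquad X^*=\Pi X,\qquad Y^*=\Pi Y,\qquad \Sigma^*=X^{*\top}X^*.$$

We assume $N\ge2p$. Choose a diagonal matrix $S=S(\Sigma^*)$ with $0\preceq S\preceq2\Sigma^*$. The generalized knockoffs are

$$\widetilde X=X^*(I-\Sigma^{*-1}S)+OF,\qquad F^\top F=2S-S\Sigma^{*-1}S, \tag{2.1}$$

where $F$ is a fixed function of $\Sigma^*$ and $O$ has $p$ orthonormal columns orthogonal to $X^*$. They satisfy $\widetilde X^\top\widetilde X=\Sigma^*$ and $\widetilde X^\top X^*=\Sigma^*-S$.

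### 2.2 Problem setup

Probabilities are conditional on $U$ unless stated otherwise. Put $\mathcal C_j=(X_{-j},U)$. The null set $\mathcal S^c$ is any set of indices $j$ for which the vectors $X_j$ and $Y$ are independent given $\mathcal C_j$. In (1.1), with errors independent of $X$, we take $\mathcal S^c=\{j:\beta_j=0\}$. For a selected set $\widehat{\mathcal S}$,

$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\cap\mathcal S^c|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

Let $H_j$ be the orthogonal complement of the columns of $(Z,X_{-j})$, with projection $\Pi_j$. Its dimension is at least $N-p+1$, which exceeds $N/2$ and is at least $2$.

A *working model* for $V\in\{X_j,Y\}$ is a law $N(m,\tau^2I_n)$, where $m\in H_j^\perp$ and $\tau>0$ are functions of $\mathcal C_j$. It serves only in the analysis and need not be known. Define

$$L_j(V)=\log\frac{d\,\mathcal L(V\mid\mathcal C_j)}{d\,N(m,\tau^2I_n)}(V),$$

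with value $+\infty$ on the singular part of the true law. This is a log-likelihood ratio for all $n$ observations together.

## 3 Methodology

### 3.1 The procedure

**Step 1: Construct random generalized knockoffs.** Use (2.1), drawing $O$ uniformly among the orthonormal frames orthogonal to both $Z$ and $X$. This is the randomization of Huang and Janson (2020), applied after projection.

**Step 2: Construct knockoff statistics.** Let $\Gamma$ be the Gram matrix of $[X^*,\widetilde X,Y^*]$. For $W\in\mathbb R^p$, let $W^{(j)}$ be $W$ with the sign of coordinate $j$ reversed. We allow any possibly randomized statistic $W$ with two properties:

- Its conditional law, given the data and the knockoffs, depends only on $\Gamma$ and $U$.
- Interchanging indices $j$ and $j+p$ in $\Gamma$ changes that law to the law of $W^{(j)}$.

If $\Sigma^*$ is singular, set $W=0$.

**Step 3: Select.** For $q\in(0,1)$, return $\widehat{\mathcal S}=\{j:W_j\ge T\}$, where

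$$T=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\}$$

and $\min\emptyset=\infty$.

**Remark 1.** Step 2 includes the usual Lasso and least squares statistics. Any other antisymmetric statistic, including the selection probability difference of Su et al. (2023), qualifies after one extra operation. Express $[X^*,\widetilde X,Y^*]$ in a uniformly random orthonormal basis of the range of $\Pi$. The law of the resulting matrix depends only on $\Gamma$ and $N$.

### 3.2 Theoretical results

We first state the inequality on which the theory rests. Let $\mathcal M$ denote the positive semidefinite matrices of trace one. For $\delta\in(0,1/e]$, write $\ell=\log(1/\delta)$.

**Lemma 1 (Inner products of independent directions).** *Let $A$ be a random element, and let $a=a(A)\in\mathbb R^\nu$, $\nu\ge2$, be either a unit vector or zero. Suppose that*

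$$\mathbb P(a^\top Ma>\lambda)\le\delta\qquad\text{for every }M\in\mathcal M.$$

*Let $b$ and $\theta$ be unit vectors independent of $A$. Assume that $\theta$ is uniform and that $b$ has density at most $e^D$ with respect to the uniform law. Put $\eta=\lambda(D+2\ell)$ and $\epsilon=4\eta+4\sqrt{\eta\ell}$. Then, for every measurable $\phi$ with values in $[0,1]$,*

$$\mathbb E\phi(A,a^\top b)\le e^\epsilon\,\mathbb E\phi(A,a^\top\theta)+3\delta,$$

$$\mathbb E\phi(A,a^\top\theta)\le e^\epsilon\{\mathbb E\phi(A,a^\top b)+3\delta\}.$$

For each null $j$, label the pair $\{X_j,Y\}$ as $\{A_j,B_j\}$, in either order. We will compare $B_j$ with a working model. Of $A_j$ we ask only that its residual should not favour any predictable direction.

**Condition 1 (Delocalization condition).** For each $j\in\mathcal S^c$ there is an event $\mathcal E_j$, determined by $(A_j,\mathcal C_j)$, such that $R_j=\Pi_jA_j$ satisfies, almost surely,

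$$\mathbb P\big(\mathcal E_j\cap\{R_j^\top MR_j>\lambda\|R_j\|^2\}\mid\mathcal C_j\big)\le\delta\qquad\text{for every }M\in\mathcal M.$$

This always holds with $\lambda=1$. For a well-specified regression with light-tailed errors, $\lambda$ is of order $\ell/N$.

**Theorem 1 (Double robustness).** *Assume Condition 1, and choose any working models for the $B_j$. For $D\ge0$, put $\eta=\lambda(D+3\ell)$ and*

$$\mathcal B=\bigcup_{j\in\mathcal S^c}\big(\mathcal E_j^c\cup\{L_j(B_j)>D\}\big).$$

*For every statistic allowed in Step 2 and every $r\ge1$,*

$$\mathbb E\big[\mathrm{FDP}\cdot\mathbf 1\{|\widehat{\mathcal S}|\ge r\}\big]\le e^{8\eta+8\sqrt{\eta\ell}}\Big(q+\frac{7p\delta}{r}\Big)+\mathbb P(\mathcal B).$$

*For $r=1$, the left side is the FDR.*

The theorem does not assume (1.1), independent observations or homoskedasticity. To make it explicit, we use the following condition on a vector $V\in\{X_j,Y\}$.

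**Condition 2 (Sub-Gaussian regression condition, with error $\Delta$).** Given $\mathcal C_j$, we have $V=\mu+\xi$, where $\mu$ is fixed and $\|\Pi_j\mu\|\le\Delta\tau$ for some $\tau>0$. The coordinates of $\xi$ are independent and centered, with variances at least $\tau^2$ and sub-Gaussian norms at most $\kappa\tau$.

For example, suppose that (1.1) holds with noise scale $\sigma$, and that

$$X_j=X_{-j}\gamma_j+m_j(U)+\xi_j \tag{3.1}$$

with noise scale $\tau_j$. Then the errors for the response and the covariates are at most

$$\Delta_Y=\|\Pi g(U)\|/\sigma,\qquad \Delta_X=\max_j\|\Pi m_j(U)\|/\tau_j. \tag{3.2}$$

**Theorem 2 (Product bounds).** *Define*

$$\zeta(x,y)=\frac{(x+\log n)(y+\log n)\log n}{N}.$$

*The following hold for every statistic allowed in Step 2. In (ii) and (iii), $C$ depends on $\kappa$.*

*(i) For any joint law, any working models and any $D_X,D_Y\ge0$,*

$$\mathrm{FDR}\le q+C\zeta(D_X,D_Y)^{1/2}+\mathbb P\Big(\max_{j\in\mathcal S^c}L_j(X_j)>D_X\ \text{ or }\ \max_{j\in\mathcal S^c}L_j(Y)>D_Y\Big).$$

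*(ii) Suppose that each null $X_j$ satisfies Condition 2 with error $\Delta_X$. Suppose that $\mathcal L(Y\mid X,U)$ depends on $X$ only through $X_{\mathcal S}$, and that for some $\beta,\vartheta,\sigma$,*

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid X,U)\,\big\|\,N(X_{\mathcal S}\beta+Z\vartheta,\sigma^2I_n)\big)\le\mathcal K.$$

*Then*

$$\mathrm{FDR}\le q+C\zeta(\Delta_X^2,\mathcal K)^{1/3}.$$

*If $(\Delta_X^2+1)(\mathcal K+1)=o(N)$, then also $\limsup\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{|\widehat{\mathcal S}|\ge cp\}]\le q$ for each fixed $c>0$.*

*(iii) Suppose that, for each null $j$, $X_j$ and $Y$ satisfy Condition 2 with errors $\Delta_X$ and $\Delta_Y$. Suppose that $\xi\sim N(0,\tau^2I_n)$ either for the response or for all null covariates. Then*

$$\mathrm{FDR}\le q+C\zeta(\Delta_X^2,\Delta_Y^2)^{1/2}.$$

Part (ii) allows discrete covariates. The divergence $\mathcal K$ may come from nonlinearity, heteroskedasticity, dependence or non-Gaussian errors, in any combination. Part (iii) allows non-Gaussian, heteroskedastic response errors when the covariates are Gaussian.

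**Remark 2.** When the response errors are exactly Gaussian, the null sign probabilities can be computed directly, as in Barber and Candès (2019). No such formula is available under general misspecification. Theorem 2 is also consistent with the lower bound of Barber, Candès and Samworth (2020), which concerns model-X samplers and statistics with unrestricted access to the data. Here the statistic sees only $\Gamma$.

To examine sharpness, define the *least squares filter* as follows. Take $S=\lambda_{\min}(\Sigma^*)I_p$, regress $Y^*$ on $[X^*,\widetilde X]$ to obtain $\widehat b$, and set $W_j=|\widehat b_j|-|\widehat b_{j+p}|$.

**Proposition 1 (Sharpness of the product).** *Let $r=\lceil1/q\rceil\le p\le n/4$, and let $Z$ be empty. Let $U,V_1,\dots,V_p,\varepsilon$ be independent $N(0,I_n)$ vectors. For $a,b\in(0,1]$, set*

$$X_j=a\mathbf 1\{j\le r\}U+V_j,\qquad Y=bU+\varepsilon.$$

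*Every variable is null, with $\Delta_X=a\|U\|$ and $\Delta_Y=b\|U\|$. There is $C_q$ such that, if $ab\ge C_q\sqrt{\log n/n}$, the FDR of the least squares filter, averaged over $U$, tends to one.*

Thus the filter can fail completely when $\Delta_X^2\Delta_Y^2$ is of order $n\log n$. Theorem 2(iii) gives control when $(\Delta_X^2+\log n)(\Delta_Y^2+\log n)=o(n/\log n)$.

## 4 Partially linear models

### 4.1 Optimal signal strength and the number of knots

In this subsection probabilities also average over $U$. Let $\mathcal H(\alpha)$ consist of the functions on $[0,1]$ whose derivative of order $k=\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-k$ and constant one. Fix $\alpha_X,\alpha_Y>0$, and put $\alpha=\alpha_X+\alpha_Y$.

Let $\mathcal P_n$ be the class of models (1.1) with independent rows and the following properties:

- The $U_i$ are uniform on $[0,1]$, and row $i$ of $X$ is $N(m(U_i),\Sigma)$ given $U_i$.
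- The errors are $N(0,\sigma^2)$ and independent of $(X,U)$.
- Both $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/4,4]$.
- We have $g\in\mathcal H(\alpha_Y)$, and the functions $m_j=(\Sigma^{-1}m)_j/(\Sigma^{-1})_{jj}$ in (3.1) lie in $\mathcal H(\alpha_X)$.

Take $Z$ to be a basis of piecewise polynomials of degree less than $d=\lceil\alpha_X\vee\alpha_Y\rceil$ on $J$ equal cells, where

$$
\begin{aligned}
J&=\lfloor n/(2d)\rfloor, & N_n&=n &&\text{if }\alpha>1/2,\\
J&=\lceil(n\log n)^{2/(1+2\alpha)}\rceil,\quad & N_n&=n^2/J &&\text{if }\alpha\le1/2.
\end{aligned}
$$

We will show that $N\asymp N_n$ with probability tending to one. If $N<2p$, select nothing. Put

$$\rho_n=n^{-\min\{1/2,\ 2\alpha/(1+2\alpha)\}}.$$

**Theorem 3 (FDR, power and optimality).** *There are $c,C$, depending on $\alpha_X,\alpha_Y$, such that (i) and (ii) hold when $p\le cN_n$.*

*(i) For every statistic allowed in Step 2, $\limsup_n\sup_{\mathcal P_n}\mathrm{FDR}\le q$.*

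*(ii) If at least $1/q$ coefficients satisfy $|\beta_j|\ge C\rho_n\log^{3/2}n$, the least squares filter selects all of them with probability tending to one, uniformly over $\mathcal P_n$.*

*(iii) Fix $r\ge1$, and let $p\ge r$. For any procedure with $\limsup_n\sup_{\mathcal P_n}\mathrm{FDR}\le q$, there are models in $\mathcal P_n$ with exactly $r$ nonzero coefficients, each at least $c_r\rho_n/\log n$, along which $\limsup_n\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le q$. The constant $c_r>0$ depends on $r,\alpha_X,\alpha_Y$.*

For $\alpha>1/2$, the filter attains the parametric rate up to logarithms with $p$ proportional to $n$, even if $g$ is very rough. For $\alpha\le1/2$, our basis has more knots than observations, so only nearby observations are compared.

**Remark 3.** For one coefficient, the threshold $\alpha=1/2$ and the use of many basis functions or close pairs are known (Donald and Newey, 1994; Robins et al., 2008, 2009; Cattaneo et al., 2018). Our lower bound follows the mixture arguments of Robins et al. (2009) and Shen et al. (2020). The new point is that the knockoff filter reaches this rate with FDR control for every allowed statistic.

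### 4.2 High-dimensional setting

Now let $p$ be arbitrary. Use an independent first sample to choose a set $\widehat{\mathcal S}_1$ of size $k$, and let $n\ge3k+1$ be the size of the second sample. Put $U'=(U,X_{\widehat{\mathcal S}_1^c})$. Absorb the discarded columns into $g$ in (1.1) and into $m_j$ in (3.1), obtaining functions $g'$ and $m_j'$ of $U'$.

Estimate these functions from the first sample by any method. Let $Z$ consist of the $k+1$ vectors of fitted values on the second sample, and run the filter on $\widehat{\mathcal S}_1$. Define the prediction errors

$$e_Y=\frac{\|g'(U')-\widehat g(U')\|}{\sigma\sqrt n},\qquad e_X=\max_{j\in\widehat{\mathcal S}_1}\frac{\|m'_j(U')-\widehat m_j(U')\|}{\tau_j\sqrt n}.$$

**Corollary 1 (FDR control without sure screening).** *Suppose that (1.1) and (3.1) hold, with errors as in Theorem 2(iii). Conditionally on the first sample and on $U'$, the FDR for the nulls of the full model is at most*

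$$q+C\Big\{e_Xe_Y\sqrt{n\log n}+(e_X+e_Y)\log n+\sqrt{\log^3n/n}\Big\}.$$

Signals missed by screening therefore affect the FDR bound only through $e_Y$.

## 5 Conclusion

We have shown that random generalized knockoffs protect against errors in both regressions at once, and that the product of these errors governs the excess FDR for every allowed statistic.

Three limitations remain. The procedure needs $N\ge2p$ for the variables actually tested. One of the two conditional laws must be approximately Gaussian, so the bounds are uninformative when both divergences are of order $n$. Finally, optimality is proved only up to logarithms, and Theorem 3(iii) concerns a fixed number of signals.

## Supplementary material

### S.1 Proof of Lemma 1

Let $h$ be the density of $b$, and let $P_t$ be the heat semigroup on the sphere. For $t>0$, the density $P_th$ is smooth, positive and at most $e^D$, and it tends to $h$ in $L^1$ as $t\downarrow0$. We may therefore assume that $h$ is smooth and positive.

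Fix a horizon $t_1$. All $o(1)$ terms below refer to $t_1\to\infty$.

**Step 1: Represent $b$ by a drift.** Under a measure $\mathbb Q$, let $A$, a uniform $\theta_0$ and a Brownian motion $w$ in $\mathbb R^\nu$ be independent. Let $(\mathcal F_t)$ be the usual filtration, with $A$ and $\theta_0$ known at time zero. The process

$$d\theta_t=(I-\theta_t\theta_t^\top)\,dw_t-\tfrac{\nu-1}{2}\theta_t\,dt$$

is stationary spherical Brownian motion. Put

$$m_t=(P_{t_1-t}h)(\theta_t),\qquad u_t=(\nabla\log P_{t_1-t}h)(\theta_t).$$

The vector $u_t$ is bounded and orthogonal to $\theta_t$. Itô's formula gives $dm_t=m_tu_t^\top dw_t$. Also, $m_0=1+o(1)$ uniformly.

Define $d\mathbb P=m_{t_1}d\mathbb Q$. Under $\mathbb P$, the endpoint $\theta_{t_1}$ has density $h$, and $A$ keeps its law and is independent of the path. By Girsanov's theorem, $\widetilde w_t=w_t-\int_0^tu_s\,ds$ is a Brownian motion.

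Let $\mathcal A=\int_0^{t_1}\|u_t\|^2dt$. The variable

$$(m_0/m_{t_1})^{1/2}e^{\mathcal A/8}=\exp\Big(-\tfrac12\int_0^{t_1}u_t^\top d\widetilde w_t-\tfrac18\mathcal A\Big)$$

has $\mathbb P$-expectation one. Since $m_{t_1}\le e^D$, Markov's inequality gives

$$\mathbb P(\mathcal A>4D+8\ell)\le\delta+o(1). \tag{S.1}$$

**Step 2: Bound the part of the drift seen by $a$.** Let $z_t=a^\top\theta_t$. Let $v_t$ be the projection of $u_t$ onto the span of $(I-\theta_t\theta_t^\top)a$. We claim that

$$\|v_t\|^2\le(a^\top u_t)^2+\|u_t\|^2z_t^2.$$

This is immediate if $v_t=0$. Otherwise put $x=(a^\top u_t)^2/\|u_t\|^2$ and $y=z_t^2$. Then $x+y\le1$, because $u_t\perp\theta_t$, and

$$\frac{\|v_t\|^2}{\|u_t\|^2}=\frac{x}{1-y}\le x+y.$$

Consequently, on $\{\mathcal A>0\}$,

$$\int_0^{t_1}\|v_t\|^2dt\le2\mathcal A\,a^\top Ma,\qquad M=\frac1{2\mathcal A}\int_0^{t_1}\big(u_tu_t^\top+\|u_t\|^2\theta_t\theta_t^\top\big)dt.$$

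The matrix $M$ belongs to $\mathcal M$ and is independent of $A$ under $\mathbb P$. The hypothesis on $a$ and (S.1) therefore give

$$\mathbb P\Big(\int_0^{t_1}\|v_t\|^2dt>8\eta\Big)\le2\delta+o(1). \tag{S.2}$$

**Step 3: Remove that part.** Define

$$\frac{d\mathbb P'}{d\mathbb P}=\exp\Big(-\int_0^{t_1}v_t^\top d\widetilde w_t-\tfrac12\int_0^{t_1}\|v_t\|^2dt\Big).$$

Under $\mathbb P'$, the process $w'_t=\widetilde w_t+\int_0^tv_s\,ds$ is a Brownian motion. Since $u_t-v_t$ is orthogonal to $(I-\theta_t\theta_t^\top)a$,

$$dz_t=a^\top(I-\theta_t\theta_t^\top)\,dw'_t-\tfrac{\nu-1}{2}z_t\,dt.$$

For unit $a$, the quadratic variation is $(1-z_t^2)\,dt$. Thus, under both $\mathbb P'$ and $\mathbb Q$, the conditional moments $\mu_k(t)=\mathbb E(z_t^k\mid\mathcal F_0)$ solve the triangular system

$$\mu_k'=\tfrac{k(k-1)}2(\mu_{k-2}-\mu_k)-\tfrac{k(\nu-1)}2\mu_k.$$

As $z_t$ is bounded, its conditional laws under the two measures coincide. This is trivially true when $a=0$. On $\mathcal F_0$ we have $d\mathbb P'/d\mathbb Q=m_0=1+o(1)$. Hence

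$$\mathbb E'\phi(A,z_{t_1})=\mathbb E\phi(A,a^\top\theta)+o(1). \tag{S.3}$$

**Step 4: Compare the measures.** Let $\tau$ be the first time that $\int_0^t\|v_s\|^2ds$ exceeds $8\eta$, or $t_1$ if it never does. On $\mathcal F_\tau$,

$$\log\frac{d\mathbb P}{d\mathbb P'}=\int_0^\tau v_t^\top d\widetilde w_t+\tfrac12\int_0^\tau\|v_t\|^2dt=\int_0^\tau v_t^\top dw'_t-\tfrac12\int_0^\tau\|v_t\|^2dt.$$

Both stochastic integrals have quadratic variation at most $8\eta$. By the exponential martingale inequality, this log ratio exceeds $\epsilon=4\eta+\sqrt{16\eta\ell}$ with $\mathbb P$-probability at most $\delta$. Likewise, it is below $-\epsilon$ with $\mathbb P'$-probability at most $\delta$. Thus every $\mathcal F_\tau$-measurable $\psi\in[0,1]$ satisfies

$$\mathbb E\psi\le e^\epsilon\mathbb E'\psi+\delta,\qquad \mathbb E'\psi\le e^\epsilon\mathbb E\psi+\delta.$$

Use $\psi=\phi(A,z_{t_1})\mathbf 1\{\tau=t_1\}$ in the first inequality. Use this variable plus $\mathbf 1\{\tau<t_1\}$ in the second. Apply (S.2) and (S.3), and let $t_1\to\infty$. ∎

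### S.2 Proof of Theorem 1

**Step 1: Reduction to one inner product.** Let $e$ be the residual of $Y^*$ on $X^*$. Given the data, $O^\top Y^*$ is distributed as $\|e\|$ times the first $p$ coordinates of a uniform unit vector in $\mathbb R^{N-p}$. By (2.1), the conditional law of $\Gamma$, and hence of $W$, depends on $(X,Y)$ only through the Gram matrix of $[X^*,Y^*]$.

That matrix is determined by $\mathcal C_j$, the components of $X_j$ and $Y$ in $H_j^\perp$, the two norms $\|\Pi_jX_j\|$ and $\|\Pi_jY\|$, and the inner product $(\Pi_jX_j)^\top\Pi_jY$.

**Step 2: An exact symmetry.** Fix a data set. Replace $\Pi_jY$ by $\|\Pi_jY\|\theta$, where $\theta$ is uniform on the unit sphere of $H_j$. We claim that the resulting statistics satisfy

$$W\overset d=W^{(j)}. \tag{S.4}$$

We may assume that $\Sigma^*$ is nonsingular. The vector $X_j^*-\widetilde X_j$ lies in $H_j$ and is orthogonal to all other original and knockoff columns. Reflection along it interchanges $X_j^*$ and $\widetilde X_j$, fixes the other columns, and preserves the law of the modified response. If the vector is zero, the interchange does nothing. In both cases the law of $\Gamma$ is invariant under interchanging $j$ and $j+p$, which proves (S.4).

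By Step 1, (S.4) also holds if we randomize the direction of $\Pi_jX_j$ instead.

**Step 3: An approximate symmetry.** Fix a null $j$ and condition on $\mathcal C_j$. Let $Q$ be the working model for $B_j$, and put

$$\Lambda=e^{L_j(B_j)}\mathbf 1\{L_j(B_j)\le D\}.$$

This is the $Q$-density of the true law restricted to $\{L_j(B_j)\le D\}$. Let $\mathcal G$ be generated by $(I-\Pi_j)B_j$ and $\|\Pi_jB_j\|$. Under $Q$, the direction $b$ of $\Pi_jB_j$ is uniform and independent of $\mathcal G$.

Put $\bar\Lambda=\mathbb E_Q(\Lambda\mid\mathcal G)$. Then

$$\mathbb P\{L_j(B_j)\le D,\ \bar\Lambda<\delta\}=\mathbb E_Q[\bar\Lambda\mathbf 1\{\bar\Lambda<\delta\}]\le\delta.$$

On $\{\bar\Lambda\ge\delta\}$, the conditional density of $b$ under the restricted law is $\Lambda/\bar\Lambda\le e^{D+\ell}$. Since $j$ is null, $A_j$ is independent of $B_j$ and keeps its law under this restriction.

Let $a=R_j/\|R_j\|$ on $\mathcal E_j\cap\{R_j\ne0\}$, and let $a=0$ otherwise. By Condition 1, Lemma 1 applies given $\mathcal G$, with $D+\ell$ in place of $D$. Thus $\eta=\lambda(D+3\ell)$ and $\epsilon=4\eta+4\sqrt{\eta\ell}$.

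Take a measurable $f:\mathbb R^p\to[0,1]$. By Step 1, the conditional expectations of $\mathbf 1_{\mathcal E_j}f(W)$ and $\mathbf 1_{\mathcal E_j}f(W^{(j)})$ given the data are functions of $(A_j,a^\top b)$, once $\mathcal G$ is fixed. By Step 2, these two functions have equal means when $b$ is replaced by a uniform direction.

Apply the first inequality of Lemma 1 to the first function, and the second inequality to the second. Integrate over $\mathcal G$ and $\mathcal C_j$, and add the discarded mass $\delta$. This gives

$$\mathbb E[f(W)\mathbf 1_{\mathcal B^c}]\le e^{2\epsilon}\{\mathbb Ef(W^{(j)})+7\delta\}. \tag{S.5}$$

**Step 4: Summation.** We use the leave-one-out argument of Barber, Candès and Samworth (2020). Let $T_j$ and $n_j$ be the threshold and the number of selections after $W_j$ is replaced by $|W_j|$. Define

$$f_j(W)=\frac{\mathbf 1\{W_j\ge T_j,\ n_j\ge r\}}{n_j\vee1}\le\frac1r.$$

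Then $\mathrm{FDP}\cdot\mathbf 1\{|\widehat{\mathcal S}|\ge r\}=\sum_{j\in\mathcal S^c}f_j(W)$.

Let $\mathcal J=\{j:W_j\le-T_j\}$. Suppose that $j,k\in\mathcal J$ and $T_k\le T_j$. Both $|W_j|$ and $|W_k|$ are at least $T_k$, so the two modified vectors have identical counts at $T_k$. Hence $T_j\le T_k$, and all thresholds indexed by $\mathcal J$ coincide.

The definition of the threshold now gives $|\mathcal J|/n_j\le q$ for every $j\in\mathcal J$. Therefore

$$\sum_jf_j(W^{(j)})\le\sum_{j\in\mathcal J}\frac1{n_j}\le q.$$

Apply (S.5) to $rf_j$, sum over the nulls, and add $\mathbb P(\mathcal B)$. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

Take $\delta=n^{-2}$ and $r=1$ in Theorem 1. Since $\mathrm{FDR}\le1$, for $\lambda\ge1/n$ we obtain

$$\mathrm{FDR}\le q+C\{\lambda(D+\log n)\log n\}^{1/2}+\mathbb P(\mathcal B). \tag{S.6}$$

Write $\nu=\dim H_j>N/2$.

*Part (i).* Let $\theta$ be uniform on the unit sphere of $H_j$. The even moments of a coordinate of $\sqrt\nu\,\theta$ are at most those of a standard normal variable. By Jensen's inequality,

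$$\mathbb E\exp(\nu\theta^\top M\theta/4)\le\sqrt2\qquad(M\in\mathcal M).$$

Take $A_j=X_j$ and $\mathcal E_j=\{L_j(X_j)\le D_X\}$. By a change of measure, the probability in Condition 1 is at most $\sqrt2\exp(D_X-\nu\lambda/4)$. Thus Condition 1 holds with $\lambda=8(D_X+\ell+1)/N$. Apply (S.6) with $D=D_Y$.

*Condition 2 implies Condition 1.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centered coordinates with sub-Gaussian norms at most $K$, it states that

$$\mathbb P(|\xi^\top G\xi-\mathbb E\xi^\top G\xi|>x)\le2\exp\Big[-c\min\Big\{\frac{x^2}{K^4\|G\|_F^2},\frac{x}{K^2\|G\|_{\rm op}}\Big\}\Big].$$

Suppose first that $\Delta^2+\ell\le c\nu$, for a small $c$ depending on $\kappa$. Apply the inequality with $G=\Pi_j$ and with $G=\Pi_jM\Pi_j$. With conditional probability at least $1-\delta$,

$$\|\Pi_j\xi\|^2\ge\nu\tau^2/2,\qquad \xi^\top\Pi_jM\Pi_j\xi\le C\tau^2\ell.$$

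For $R=\Pi_jV$, it follows that $\|R\|^2\ge\nu\tau^2/4$ and $R^\top MR\le C\tau^2(\Delta^2+\ell)$. So Condition 1 holds, with $\mathcal E_j$ the whole space and

$$\lambda=C(\Delta^2+\ell)/N. \tag{S.7}$$

If $\Delta^2+\ell>c\nu$, enlarge $C$ so that $\lambda\ge1$.

*Part (ii).* Take $B_j=Y$ with the stated working model. All the $L_j(Y)$ equal one variable $L$. Since $x\log(1/x)\le1/e$, we have $\mathbb EL_+\le\mathcal K+1$.

Write $\zeta=\zeta(\Delta_X^2,\mathcal K)$, and assume $\zeta\le1$, as otherwise there is nothing to prove. For $x\in(0,1]$, put $D=(\mathcal K+\log n)/x$. Markov's inequality, (S.6) and (S.7) give

$$\mathrm{FDR}\le q+C\sqrt{\zeta/x}+x.$$

Choose $x=\zeta^{1/3}$.

For the second assertion, fix $\delta$ and $x$. Use Theorem 1 with $D=(\mathcal K+1)/x$ and $r=1\vee cp$. By (S.7), $\eta\to0$, so the upper limit is at most $q+7\delta/c+x$. Let $\delta,x\downarrow0$.

*Part (iii).* Let $B_j$ be the Gaussian member of the pair, with mean $\mu$ and error at most $\Delta$. Use the working model $N(\mu-\Pi_j\mu,\tau^2I_n)$. Then $L_j(B_j)$ is conditionally $N(d_j^2/2,d_j^2)$, with $d_j\le\Delta$. It exceeds $D=\Delta^2+\ell$ with probability at most $\delta$. Hence $\mathbb P(\mathcal B)\le p\delta\le1/n$. Apply (S.7) to the other member, and then use (S.6).

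*Corollary 1.* With $U'$ as side information, $\mathcal C_j$ contains all other covariates of the full model, so its nulls remain null. We have $N\ge n-k-1\ge\max(2k,n/2)$. The fitted vectors lie in the span of $Z$, so $\Delta_Y\le\sqrt n\,e_Y$ and $\Delta_X\le\sqrt n\,e_X$. Substitute these bounds into part (iii). ∎

### S.4 A power lemma and the proof of Proposition 1

**Lemma 2.** *Given $U$, suppose that the rows of $X$ are independent Gaussian vectors with common covariance $\Sigma$. Suppose that (1.1) holds with independent $N(0,\sigma^2)$ errors, and that $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. With the notation (3.2), assume*

$$N\to\infty,\qquad p\le N/4,\qquad \Delta_Y\le\sqrt N,\qquad \Delta_X\Delta_Y\le\sqrt N.$$

*If at least $1/q$ coefficients satisfy $|\beta_j|\ge C_\kappa\sqrt{\log n/N}$, the least squares filter selects all of them with probability tending to one.*

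*Proof.* Constants in this proof depend on $\kappa$, and all bounds hold with probability tending to one.

Projecting out the columns of the mean of $X^*$ decreases $\Sigma^*$ and leaves at least $N-p$ centered Gaussian rows. The smallest singular value of a standard Gaussian $m\times p$ matrix is below $\sqrt m-\sqrt p-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $s_0=\lambda_{\min}(\Sigma^*)\ge cN$.

Let $\widehat\beta$ be the least squares coefficient of $Y^*$ on $X^*$, and put $R_j=\Pi_jX_j$. Then $\|R_j\|^2\ge s_0$, and

$$\widehat\beta_j-\beta_j=\frac{R_j^\top\varepsilon+m_j(U)^\top\Pi_jg(U)+\xi_j^\top\Pi_jg(U)}{\|R_j\|^2}.$$

Simultaneously for all $j$, the three terms in the numerator are bounded in absolute value by $C\|R_j\|\sqrt{\log n}$, $C\Delta_X\Delta_Y$ and $C\Delta_Y\sqrt{\log n}$. Thus $\|\widehat\beta-\beta\|_\infty\le C\sqrt{\log n/N}$. The residual $e$ satisfies $\|e\|\le\|\Pi(g(U)+\varepsilon)\|\le C\sqrt N$.

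Let $G$ be the Gram matrix of $[X^*,\widetilde X]$. Its eigenvalues are $s_0$ and those of $2\Sigma^*-s_0I$, so $G\succeq s_0I$. By (2.1),

$$\widehat b=\binom{\widehat\beta}{0}+G^{-1}\binom{0}{F^\top}O^\top e.$$

Since $\operatorname{diag}(0,F^\top F)\preceq G$, each row of the matrix multiplying $O^\top e$ has squared norm at most $1/s_0$. The tail bound for a coordinate of a uniform unit vector now gives

$$\|\widehat b-(\beta^\top,0)^\top\|_\infty\le\rho:=C\sqrt{\log n/N}.$$

Hence every $W_j$ is at least $-\rho$, and $W_j>\rho$ whenever $|\beta_j|>3\rho$. If there are at least $1/q$ such coefficients, the smallest of their statistics is a feasible threshold. ∎

*Proof of Proposition 1.* The filter does not use $U$. After integrating out $U$, the pair $(X,Y)$ follows a centered Gaussian linear model with $r$ coefficients equal to $ab/(1+ra^2)$. The covariance eigenvalues lie in $[1,1+r]$, and the noise variance lies in $[1,2]$. Lemma 2, with $\Delta_X=\Delta_Y=0$, shows that these $r$ variables are selected with probability tending to one. All variables are null given $U$, so the FDR tends to one. ∎

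### S.5 Proof of Theorem 3

*Parts (i) and (ii).* If $\alpha>1/2$, then $N\ge n/2$.

If $\alpha\le1/2$, then $d=1$, $J\ge n$, and $N$ equals $n$ minus the number of occupied cells. Thus

$$\mathbb EN=\sum_{i=1}^n\{1-(1-1/J)^{i-1}\}\asymp n^2/J.$$

Removing one observation changes $N$ by at most one, and does so only if that observation shares its cell. At most $2N$ observations share a cell. The Efron–Stein inequality gives $\operatorname{Var}N\le2\mathbb EN$, so $N\asymp N_n$ with probability tending to one.

In both cases, Taylor approximation on each cell gives

$$\Delta_Y^2\le CNJ^{-2\alpha_Y},\qquad \Delta_X^2\le CNJ^{-2\alpha_X}.$$

In the second case we have used that an observation alone in its cell has zero residual. Consequently,

$$\zeta(\Delta_X^2,\Delta_Y^2)\le C\Big\{NJ^{-2\alpha}\log n+(J^{-2\alpha_X}+J^{-2\alpha_Y})\log^2n+\frac{\log^3n}{N}\Big\}.$$

By the choice of $J$, this tends to zero on the event $N\asymp N_n$. Theorem 2(iii) proves (i). The hypotheses of Lemma 2 hold on the same event, and $\sqrt{\log n/N_n}\le C\rho_n\log^{3/2}n$. This proves (ii).

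*Part (iii).* When $\beta=0$, the FDR equals $\mathbb P(\widehat{\mathcal S}\ne\emptyset)$. It therefore suffices to construct a prior with $\beta=0$ and a prior with the required $r$ signals, such that both lie in $\mathcal P_n$ with probability tending to one and their mixture laws are $o(1)$ apart in total variation.

For $\alpha>1/2$, take $g=m=0$, $\Sigma=I$ and $\sigma=1$. Compare $\beta=0$ with $r$ coefficients equal to $n^{-1/2}/\log n$. The Kullback–Leibler divergence is $r/(2\log^2n)\to0$.

For $\alpha\le1/2$, put $J_0=\lceil n^{2/(1+2\alpha)}\rceil$ and $\psi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$. Let $h$ and $h'$ be independent copies of

$$h(u)=\sum_{l=0}^{J_0}\omega_l\,\psi(J_0u-l),\qquad \omega_l\overset{\rm iid}\sim N(0,1).$$

This process has variance one, and its covariance vanishes at distances of at least $2/J_0$. With probability tending to one,

$$|h(u)-h(u')|\le C\sqrt{\log n}\,\min(1,J_0|u-u'|)\qquad\text{for all }u,u',$$

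and likewise for $h'$. Set

$$a=\frac{cJ_0^{-\alpha_X}}{\sqrt{\log n}},\qquad b=\frac{cJ_0^{-\alpha_Y}}{\sqrt{\log n}}.$$

For small $c$, it follows that $ah\in\mathcal H(\alpha_X)$ and $bh,bh'\in\mathcal H(\alpha_Y)$ with probability tending to one.

Under both priors, let $X_j=a\mathbf 1\{j\le r\}h(U)+V_j$, with independent standard Gaussian $V_j$. Define

$$\bar X=r^{-1/2}\sum_{j\le r}X_j,\qquad \bar a=\sqrt r\,a,\qquad \bar\beta=\frac{\bar ab}{1+\bar a^2}.$$

With $\varepsilon\sim N(0,I_n)$, the null and alternative responses are, respectively,

$$Y=bh(U)+\varepsilon,\qquad Y=\bar\beta\bar X+(b^2-\bar\beta^2\bar a^2)^{1/2}h'(U)+(1-\bar\beta^2)^{1/2}\varepsilon.$$

The alternative has $r$ coefficients equal to $\bar\beta/\sqrt r\ge c_r\rho_n/\log n$.

Condition on $U$, and let $R$ be the covariance matrix of $h(U)$. The part of $X$ orthogonal to $\bar X$ is independent noise with the same law under both priors. The pair $(\bar X,Y)$ is centered Gaussian under both, with

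$$\operatorname{Cov}(\bar X)=\bar a^2R+I,\qquad \operatorname{Cov}(Y)=b^2R+I.$$

Its two cross-covariances differ by

$$\bar abR-\bar\beta(\bar a^2R+I)=\bar\beta(R-I).$$

The null covariance matrix dominates the identity. The Gaussian divergence formula and Pinsker's inequality therefore bound the conditional total variation distance by $C\bar\beta\|R-I\|_F$. Finally, $\mathbb E\|R-I\|_F^2\le4n^2/J_0$. The distance between the mixtures is thus at most

$$C\bar\beta\,nJ_0^{-1/2}\le C\sqrt r/\log n\to0.\qquad∎$$
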